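# ON MULTIPLICATIVE BIAS CORRECTION IN MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Jones, Signorini and Hjort (1999) correct a parametric density estimate twice by kernel factors and obtain mean squared error of order $n^{-8/9}$ in one dimension. The rate known for such corrections in $d$ dimensions is $n^{-8/(8+d)}$. We retain the exponent $8/9$ at any point near which the density is positive and its log ratio to the start has bounded mixed derivatives, up to order four in each variable. For fixed $d$, products of powers of the original factors achieve this up to a logarithm, and we find their leading bias and variance. For growing $d$, a damped correction achieves $n^{-8/9+o(1)}$ whenever $d$, the logarithm of the start and a known bound on the derivatives are all $o(\log n)$. For a standard normal start and a fixed bound, we prove two converses at the origin. No estimator retains the exponent unless $d=o(\log n)$, and no linear estimator has any polynomial rate once $d\ge(1+c)\log n/\log\log n$ with $c>0$. The results extend to every even order of smoothness.

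*AMS subject classification:* 62G07.

*Key words and phrases.* Bias reduction; high dimension; mixed smoothness; semiparametric density estimation.

## 1. Introduction

A preliminary density estimate can be improved by estimating the factor by which it is wrong. Let $X_1,\ldots,X_n$ be independent with density $f$, let $K$ be a symmetric probability density, and put $K_h(y)=h^{-1}K(y/h)$. The preliminary estimate $g$ is replaced by

$$g(x)\,n^{-1}\sum_{i=1}^n \frac{K_h(x-X_i)}{g(X_i)}. \tag{1.1}$$

Hjort and Glad (1995) take $g$ to be a fitted parametric density. Jones, Linton and Nielsen (1995) take it to be a kernel estimate, and Di Marzio and Taylor (2004) connect that step with boosting.

Jones, Signorini and Hjort (1999), henceforth JSH, apply (1.1) twice, beginning from the parametric fit. Write $f_0$ for the limit of that fit, $r=f/f_0$ and $\mu_2=\int z^2K(z)dz$. Their main result is

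$$\text{bias}\simeq-\tfrac14h^4\mu_2^2f(x)\Big(\frac{r''}{r}\Big)''(x),\qquad \text{variance}\simeq\frac{f(x)}{nh}\int(2K-K*K)^2. \tag{1.2}$$

Four derivatives thus give a mean squared error (MSE) of order $n^{-8/9}$, and the leading bias disappears at the parametric model.

In $d$ dimensions, multiplicative corrections have MSE of order $n^{-8/(8+d)}$ (Funke and Kawka, 2015). To do better one must assume more than derivatives of total order four. We allow up to four derivatives in each variable simultaneously, which for $d=1$ is the assumption of JSH. This does not by itself help (1.1) with a product kernel, whose bias is small only if all $d$ bandwidths are small.

For fixed $d$, mixed smoothness is known to give exponents free of $d$ for hyperbolic wavelet estimators (Neumann, 2000; Akakpo, 2016). The underlying construction is due to Smolyak (1963), and we use it in the form of the combination technique of Griebel, Schneider and Zenger (1992). That technique has been applied to maximum a posteriori density estimates by Wong and Hegland (2013), and to particle estimates by Ricketson and Cerfon (2017). Products of powers of kernel estimates go back to Terrell and Scott (1980).

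Can multiplicative correction keep its univariate exponent, and up to what dimension? Theorem 1 extends (1.2), constants included, to every fixed dimension and any number of corrections, using only nonnegative kernels. Theorem 2 shows that a damped correction keeps the exponent for $d=o(\log n)$. Theorem 3 shows, for a normal start, that this range is the largest possible and that linear estimators, hyperbolic ones included, break down well inside it. We know of no earlier result giving this threshold or this separation.

The estimators and precise statements are in Section 2, the proofs in Section 3, and some closing remarks in Section 4.

## 2. Method and Theoretical Results

Fix an integer $m\ge1$ and put $s=2m$; the case of JSH is $m=2$. We estimate $f$ at a point $x\in\mathbb R^d$, and write $Q=x+[-m-1,m+1]^d$. Smoothness is measured by

$$[w]_\tau=\max_{\alpha\in\{0,\ldots,\tau\}^d}\ \sup_Q|\partial^\alpha w|,$$

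where finiteness is understood to include continuity of these derivatives.

For $k\in\mathbb Z^d$, put $|k|=k_1+\cdots+k_d$ and $K_k(y)=\prod_{p=1}^d2^{k_p}K(2^{k_p}y_p)$. Indices $k$ have nonnegative entries unless we say otherwise. Choose an integer $\ell\ge0$, and let

$$h=2^{-\ell},\qquad L=\ell+1,\qquad c_k=(-1)^{\ell-|k|}\binom{d-1}{\ell-|k|}.$$

Thus $c_k=0$ unless $\ell-d<|k|\le\ell$. Here $h$ governs the *volume* of the kernel windows, whose shapes range from long and thin to nearly cubical.

### 2.1. Fixed dimension

Beginning with a parametric fit $\hat g_0$, define

$$\hat g_{j+1}(y)=\hat g_j(y)\prod_{k:\,c_k\neq0}\Big\{n^{-1}\sum_{i=1}^n\frac{K_k(y-X_i)}{\hat g_j(X_i)}\Big\}^{c_k}, \tag{2.1}$$

omitting summands whose kernel is zero. Our estimator is $\hat f(x)=\min\{\hat g_m(x),n\}$, taken as zero if $\hat g_m(x)$ is undefined. Under the conditions of Theorem 1, these safeguards act with probability $O(n^{-3})$. For $d=1$, (2.1) is (1.1), so $\hat g_2$ is the estimator of JSH.

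We assume the following, for some constant $M$.

- **(C1)** $K$ is twice continuously differentiable and vanishes outside $[-1,1]$.
- **(C2)** $f$ is continuous at $x$, $|\log f|\le M$ on $Q$, and $\varepsilon=[\log(f/f_0)]_s\le M$.
- **(C3)** $Y=n^{1/2}[\log(\hat g_0/f_0)]_1$ satisfies $E\min(Y,n^{1/2})^{12}\le M$.

The start may be fitted to the same data. For example, (C3) holds for the normal family fitted by moments if $E\|X_1\|^{24}<\infty$, since $\min(Y,n^{1/2})$ is then bounded by a multiple of $n^{1/2}$ times the error in the first two sample moments.

To describe the bias, put $\partial_S^2=\prod_{p\in S}\partial_p^2$ and $\mathcal D=\partial_1^2\cdots\partial_d^2$. With $r=f/f_0$, let

$$G=\sum_{\mathcal P}(-1)^{\#\mathcal P-1}(\#\mathcal P-1)!\prod_{S\in\mathcal P}\frac{\partial_S^2r}{r},\qquad \gamma=\frac{(-3\mu_2/2)^d}{3(d-1)!},$$

where $\mathcal P$ ranges over the partitions of $\{1,\ldots,d\}$.

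To describe the variance, let $\phi$ and $\phi_k$ be the characteristic functions of $K$ and $K_k$. Put $\Omega=(0,\infty)\times[1,2)^{d-1}$ and

$$\Lambda(t)=\sum_{k\in\mathbb Z^d}(-1)^{|k|}\binom{d-1}{-|k|}\phi_k(t),\qquad V=\frac{\pi^{-d}}{(d-1)!}\int_\Omega\{1-(1-\Lambda)^m\}^2.$$

**Theorem 1.** *Fix $d$ and $m$, and assume (C1)–(C3).*

*(a) There is a constant $C=C(d,m,K,M)$ such that, whenever $n^{-2/5}\le h\le1$,*

$$E\{\hat f(x)-f(x)\}^2\le C\Big\{\varepsilon^2(h^2L^{d-1})^{2m}+\frac{L^{d-1}}{nh}\Big\}.$$

*(b) Let $f$ and $f_0$ be fixed, and let $h\to0$ with $h\ge n^{-c}$ for some $c<1/(4m)$. Then $0<V<\infty$ and*

$$E\hat f(x)-f(x)=-f(x)(\gamma h^2\ell^{d-1})^m\{\mathcal D^{m-1}G(x)+o(1)\},$$

$$\operatorname{var}\hat f(x)=\frac{f(x)\ell^{d-1}}{nh}\{V+o(1)\}.$$

For $d=1$ we have $\gamma=-\mu_2/2$, $G=r''/r$ and $\Lambda=\phi$, so that (b) with $m=2$ is (1.2). For general $d$ and $m=2$, taking $h^{-9}\asymp n(\log n)^{3(d-1)}$ gives

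$$\text{MSE}=O\{n^{-8/9}(\log n)^{4(d-1)/3}\}.$$

When the model is correct, $\varepsilon=0$, and a fixed $h$ gives MSE $=O(n^{-1})$.

### 2.2. Growing dimension

Now let $d$, $M$ and a nonrandom start $f_0$ depend on $n$. Let $\mathcal F$ be the class of densities with $[\log(f/f_0)]_s\le M$. Since $f(x)$ may be exponentially small in $d$, we use the relative risk

$$\mathcal R(\tilde f)=\sup_{f\in\mathcal F}E\{\tilde f(x)/f(x)-1\}^2.$$

We modify the correction in three ways: the factor in (1.1), say $\hat r$, becomes $\exp\{\eta(\hat r-1)\}$; the current log ratio is smoothed at each step; and each step uses fresh data.

Take $K$ to be the standard normal density and $A=\sum_kc_kK_k$. Let $T$ be the kernel of the convolution operator $I-(I-A)^m$, with $h$ within a factor of two of $n^{-1/(2s+1)}$. Let $\zeta(y)=\prod_p\zeta_1(y_p-x_p)$, where $\zeta_1$ is a fixed smooth function with $0\le\zeta_1\le1$, $\zeta_1(0)=1$ and support in $[-1,1]$. Write $\operatorname{cl}$ for truncation to $[-M,M]$.

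Put $J=\lceil e^{4M}\log n\rceil$, and form $J+1$ disjoint blocks of $n'=\lfloor n/(J+1)\rfloor$ observations. With $v_0=0$ and $g_j=f_0e^{v_j}$, define

$$U_j(w,\eta)=T*\{w(v_{j-1}-\eta)\}+\frac{\eta}{n'}\sum_{i\in\text{block }j}\frac{T(\cdot-X_i)\,w(X_i)}{g_{j-1}(X_i)}.$$

On the set where $\zeta>0$, make $J$ damped steps

$$v_j=\operatorname{cl}\{U_j(\zeta,e^{-2M})/\zeta\},\qquad j=1,\ldots,J, \tag{2.2}$$

and finish with one undamped step,

$$\hat f_D(x)=f_0(x)\exp\big[\operatorname{cl}\{U_{J+1}(\zeta^2,1)(x)\}\big]. \tag{2.3}$$

These can be viewed as gradient steps for a criterion of the type used by Jeon and Lin (2006). Alternating an update with smoothing is an idea of Silverman, Jones, Wilson and Nychka (1990).

**Theorem 2.** *Fix $m$. If $d+M+\sup_Q|\log f_0|=o(\log n)$, then*

$$\mathcal R(\hat f_D)\le n^{-2s/(2s+1)+o(1)}.$$

The theorem permits $M$ to grow like $d$, as it does when $f/f_0$ is a product of $O(d)$ uniformly smooth positive factors.

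Call an estimator *linear* if it equals $n^{-1}\sum_iW(X_i)$ for some nonrandom function $W$, which may depend on $n$, $d$, $M$ and $f_0$. This covers kernels of any order and any nonrandom bandwidth matrix, linear hyperbolic series estimators, and (1.1) with a fixed start.

**Theorem 3.** *Fix $m$ and $M>0$. Let $f_0$ be the standard normal density on $\mathbb R^d$, and let $x=0$.*

*(a) With $\rho=(1+e^{-2})/2$, every estimator satisfies*

$$\mathcal R(\tilde f)\ge c(m,M)\min\{1,(n\rho^{d-1})^{-2s/(2s+1)}\},$$

*where $c(m,M)>0$. Hence the minimax risk is $n^{-2s/(2s+1)+o(1)}$ if and only if $d=o(\log n)$.*

*(b) If $d\ge(1+c)\log n/\log\log n$ for a fixed $c>0$, then $\mathcal R(\tilde f)\ge n^{-o(1)}$, uniformly over linear estimators.*

For instance, take $s=4$ and $d\asymp\log n/(\log\log n)^{1/2}$. Repeated correction then has risk $n^{-8/9+o(1)}$, whereas no linear estimator converges at any power of $n$.

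## 3. Proofs

We take $x=0$ and put $u=\log(f/f_0)$. Lebesgue norms are denoted by $\|\cdot\|_p$. A kernel and its convolution operator share a symbol, and we write $A=\sum_kc_kK_k$ and $B=I-A$.

For an array $F_k$, let $\Delta F_k=\sum_{\alpha\in\{0,1\}^d}(-1)^{|\alpha|}F_{k-\alpha}$, where terms with a negative index are zero. Then

$$\sum_{k'\le k}\Delta F_{k'}=F_k,\qquad \sum_{|k|\le\ell}\Delta F_k=\sum_kc_kF_k. \tag{3.1}$$

The second identity holds because the coefficient of $F_k$ on its left is $\sum_{q=0}^{\ell-|k|}(-1)^q\binom dq=c_k$. In particular, $\sum_kc_k=1$.

Sections 3.1–3.4 prove Theorem 1. There $C$ denotes constants depending only on $d,m,K,M$, and $\sum_k|c_k|\le CL^{d-1}$. Each application of a kernel shrinks the cube of definition by one unit on every side, and norms are taken over the current cube.

### 3.1. The iteration without noise

Put $\lambda=h^2L^{d-1}$ and

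$$\Phi(w)=w-\sum_kc_k\log(K_k*e^w),\qquad u_0=u,\quad u_{j+1}=\Phi(u_j).$$

If sample averages are replaced by integrals and $\hat g_0$ by $f_0$, then (2.1) produces $fe^{-u_j}$.

**Lemma 1.** *Let $2\le\tau\le s$ and $[w]_\tau\le C$. Then*

$$[\Phi(w)]_{\tau-2}+[Bw]_{\tau-2}\le C\lambda[w]_\tau,\qquad[\Phi(w)-Bw]_{\tau-2}\le C\lambda[w]_\tau^2.$$

*As $\ell\to\infty$ with $w$ fixed, $Bw/(h^2\ell^{d-1})\to\gamma\mathcal Dw$ in $[\cdot]_{\tau-2}$. Also $\Phi(u)/(h^2\ell^{d-1})\to\gamma G$ in $[\cdot]_{s-2}$.*

*Proof.* For $b\in[-1,1]^d$, write $bz$ for the coordinatewise product, and set

$$\psi(b,y)=\log\int e^{w(y+bz)}K_0(z)dz,\qquad\bar\psi(b,y)=\int w(y+bz)K_0(z)dz.$$

Consider derivatives of order at most $\tau$ in each pair $(b_p,y_p)$. By the chain and product rules, those of $\psi$ and $\bar\psi$ are $O([w]_\tau)$. Those of $\psi-\bar\psi$ are $O([w]_\tau^2)$, since the linear terms cancel.

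Both functions are even in each $b_p$. For an even function $H$ of one variable,

$$H(b)-H(2b)=-\int_b^{2b}\!\!\int_0^aH''(z)\,dz\,da,$$

which is $-3b^2/2$ times a weighted average of $H''$ over $[0,2b]$. Apply this to $\psi_k=\psi((2^{-k_p})_p,\cdot)$ in every coordinate with $k_p\ge1$. We obtain

$$[\Delta\psi_k]_{\tau-2}\le C4^{-|k|}[w]_\tau, \tag{3.2}$$

and the corresponding bounds for $\bar\psi$ and $\psi-\bar\psi$.

By (3.1), $\sum_k\Delta\psi_k=\sum_k\Delta\bar\psi_k=w$. Therefore $\Phi(w)=\sum_{|k|>\ell}\Delta\psi_k$ and $Bw=\sum_{|k|>\ell}\Delta\bar\psi_k$. The inequalities follow from $\sum_{|k|>\ell}4^{-|k|}\le C\lambda$.

For the limits, note that

$$\sum_{|k|>\ell}4^{-|k|}\sim \frac{h^2\ell^{d-1}}{3(d-1)!},$$

and that indices with $\min_pk_p$ below any fixed bound contribute a vanishing proportion of this sum. As $\min_pk_p\to\infty$, uniform continuity gives

$$4^{|k|}\Delta\psi_k\to(-3/2)^d\,\partial_{b_1}^2\cdots\partial_{b_d}^2\psi(0,\cdot)\quad\text{in }[\cdot]_{\tau-2},$$

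and likewise for $\bar\psi$. For $\bar\psi$ the derivative is $\mu_2^d\mathcal Dw$. For $\psi$ with $w=u$ it is $\mu_2^dG$, by Faà di Bruno's formula: the odd moments of $K$ vanish, so only partitions keeping the two differentiations in each $b_p$ together survive. ∎

Since $\lambda$ is bounded, induction gives

$$[u_j]_{s-2j}\le C\varepsilon\lambda^j,\qquad0\le j\le m. \tag{3.3}$$

Moreover,

$$u_m-B^{m-1}u_1=\sum_{j=1}^{m-1}B^{m-1-j}\{\Phi(u_j)-Bu_j\}=O(\lambda^{m+1}).$$

The operators $B/\lambda$ are uniformly bounded from $[\cdot]_\tau$ to $[\cdot]_{\tau-2}$. The limits in Lemma 1 can therefore be composed, giving

$$u_m(0)=(\gamma h^2\ell^{d-1})^m\{\mathcal D^{m-1}G(0)+o(1)\}. \tag{3.4}$$

### 3.2. Linearisation

On $Q$, let $\nu$ be the measure with mass $1/\{nf(X_i)\}$ at each $X_i$, and let $\xi$ be $\nu$ minus Lebesgue measure. Define

$$A_j\mu=\sum_kc_k\frac{K_k*(e^{u_j}\mu)}{K_k*e^{u_j}},\qquad\Pi=(I-A_{m-1})\cdots(I-A_0).$$

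Let $W$ be the nonrandom function for which $\{(I-\Pi)\mu\}(0)=\int Wd\mu$. Since $A_j1=1$, we have $\int W=1$. Thus

$$S=\int Wd\xi=n^{-1}\sum_i\frac{W(X_i)}{f(X_i)}-1$$

has mean zero. Also $\|W\|_\infty\le CL^C/h$.

**Lemma 2.** *For $h\ge n^{-2/5}$, we have $\hat f(0)=f(0)e^{-u_m(0)}(1+S+R)$, where*

$$(ER^2)^{1/2}\le CL^Cn^{-1/2}+C(\log n)^Cn^{-1}h^{-3/2}.$$

*Proof.* We may suppose that $n$ is large. Write $a\preceq b$ for $a\le C(\log n)^Cb$. Let $\mathcal E$ be the event that $Y\le n^{1/4}$ and

$$|\xi(I)|\le C\log n\,\{(\operatorname{vol}I/n)^{1/2}+n^{-1}\} \tag{3.5}$$

for all axis-parallel rectangles $I\subset Q$.

Bernstein's inequality and a union bound give (3.5), with probability $1-O(n^{-3})$, for the $O(n^{2d})$ rectangles of a grid of mesh $1/n$. Any other rectangle lies between two of these whose volumes differ by $O(1/n)$, and $\nu$ is positive, so (3.5) extends to it. With (C3), this gives $P(\mathcal E^c)\le Cn^{-3}$. We work on $\mathcal E$ until the last paragraph of the proof.

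Introduce the scaled norms

$$\langle w\rangle_k=\max_{\alpha\in\{0,1\}^d}2^{-\alpha\cdot k}\|\partial^\alpha w\|_\infty.$$

They decrease in $k$ and are submultiplicative up to a factor $2^d$. We claim that, for $|k|,|k'|\le\ell$ and every $w$, random or not,

$$\langle K_k*(w\xi)\rangle_k\preceq\langle w\rangle_{k'}\big(2^{|k\vee k'|}/n\big)^{1/2}. \tag{3.6}$$

The argument is that of the Koksma–Hlawka inequality. Put $i=k\vee k'$, and let $I$ have sides $2^{1-i_p}$. Express a function $w'$ on $I$ as a sum of integrals of its mixed first derivatives from the lower corner. Fubini's theorem gives

$$\Big|\int_Iw'd\xi\Big|\le3^d\langle w'\rangle_i\sup_{I'\subset I}|\xi(I')|\preceq\langle w'\rangle_i(2^{-|i|}/n)^{1/2},$$

where we used $2^{|i|}\le h^{-2}\le n$. The window of $K_k(y-\cdot)$ splits into $2^{|i|-|k|}$ such rectangles. By (C1), the function $w'=2^{-\alpha\cdot k}(\partial^\alpha K_k)(y-\cdot)w$ has $\langle w'\rangle_i\le C2^{|k|}\langle w\rangle_{k'}$. Summing over the rectangles proves (3.6).

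Now write $\hat g_j=fe^{-u_j-\delta_j}$, so that $\langle\delta_0\rangle_0=Yn^{-1/2}$ and

$$\delta_{j+1}=\delta_j-\sum_kc_kF_{jk},\qquad F_{jk}=\log\frac{K_k*(e^{u_j+\delta_j}\nu)}{K_k*e^{u_j}}.$$

Put $\beta=(nh)^{-1/2}+Yn^{-1/2}$ and $\beta'=\beta+(nh^2)^{-1/2}$. Then $\beta'\le3n^{-1/10}$.

We show inductively that $\delta_j$ is well defined and is a sum of $\preceq1$ functions $w$, each satisfying $\langle w\rangle_{k'}\preceq\beta$ for some $k'$ with $|k'|\le\ell$. This holds for $j=0$. Suppose it holds for some $j<m$. The numerator in $F_{jk}$, less the denominator, equals

$$K_k*\{e^{u_j}(\xi+\delta_j)\}+K_k*(e^{u_j}\delta_j\xi)+K_k*\{e^{u_j}(e^{\delta_j}-1-\delta_j)\nu\}.$$

We bound these three terms in $\langle\cdot\rangle_k$, noting that $\langle e^{u_j}\rangle_0\le C$ by (3.3).

- The first is $\preceq\beta$, by (3.6) with $k'=0$ and the bound $\|\delta_j\|_\infty\preceq\beta$.
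- The second is $\preceq\beta(nh^2)^{-1/2}$, by (3.6) applied to each summand of $\delta_j$.
- The third is $\preceq\beta^2$, because (3.5) bounds the $\nu$-measure of the window by $C2^{-|k|}$.

The denominator is bounded below, and is bounded in $\langle\cdot\rangle_k$. Hence $F_{jk}$ is defined and $\langle F_{jk}\rangle_k\preceq\beta$, which completes the induction. Expanding the logarithm also gives

$$\|\delta_{j+1}-\delta_j+A_j(\delta_j+\xi)\|_\infty\preceq\beta\beta'.$$

Each $A_j$ has norm at most $CL^{d-1}$ on bounded functions. It follows that

$$|\delta_m(0)-\Pi\delta_0(0)+S|\preceq\beta\beta',\qquad|\Pi\delta_0(0)|\le CL^CYn^{-1/2}.$$

Next, $\delta_m(0)^2\preceq\beta\beta'$ and $\beta\beta'\le C(n^{-1}h^{-3/2}+Yn^{-3/5})$. The truncation at $n$ is inactive on $\mathcal E$, so exponentiating gives

$$|R|\le CL^CYn^{-1/2}+C(\log n)^Cn^{-1}h^{-3/2}.$$

Finally, $E(Y^21_{\mathcal E})\le C$. Off $\mathcal E$ we have $|R|\le Cn$, which contributes $O(n^{-1})$ to $ER^2$. ∎

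### 3.3. The variance

Put $\sigma^2=L^{d-1}/h$, and let $T_j$ be the kernel of $I-B^j$, with $T_0=0$.

**Lemma 3.** *We have $\|W\|_2\le C\sigma$. As $\ell\to\infty$, $\|W-T_m\|_2=o(\sigma)$ and $\|T_m\|_2^2=\{V+o(1)\}\sigma^2$, with $0<V<\infty$. Also $\|\{w-w(0)\}T_j\|_2=o(\sigma)$ for $j\le m$ and any bounded $w$ continuous at zero.*

*Proof.* *Step 1: the convolution kernels.* We have

$$\int K_kK_{k'}\le C2^{(|k|+|k'|)/2}\,2^{-\sum_p|k_p-k'_p|/2}.$$

So any $N$ terms of $\sum_kc_kK_k$, with or without their signs, have a sum of squared $L_2$ norm at most $CN/h$.

For a multi-index $i$, put $A^{(i)}=\sum_{k\ge i}c_kK_k$. Then $\|A^{(i)}\|_2\le C\sigma$ uniformly in $i$. For fixed $i$, only $o(L^{d-1})$ terms are omitted, so $\|A-A^{(i)}\|_2=o(\sigma)$.

By (C1), $|\phi(t)-\phi(2t)|\le C\min(t^2,t^{-2})$. By (3.1), the Fourier transform of $A$ is therefore bounded in modulus by $\sum_k|\Delta\phi_k|\le C$. The same bound holds for $A^{(i)}$, which is zero or a dilation of the kernel $A$ at level $\ell-|i|$.

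Since $T_j$ is a polynomial in $A$ without constant term, its Fourier transform is bounded and $\|T_j\|_2\le C\sigma$. Replacing $A$ by $A^{(i)}$ in this polynomial changes it by $o(\sigma)$ in $L_2$. The result is supported in $\prod_p[-j2^{-i_p},j2^{-i_p}]$. As $i$ is arbitrary, the last assertion of the lemma follows.

*Step 2: comparison of $W$ with $T_m$.* Let $\bar A=\sum_k|c_k|K_k$, so that $\|\bar A\|_1\le CL^{d-1}$ and $\|\bar A\|_2\le C\sigma$. Every $A_j$ has kernel bounded by $C\bar A(y-y')$. For $j\ge1$, (3.3) shows that this kernel differs from $A(y-y')$ by at most $C\lambda\bar A(y-y')$. Replacing $A_1,\ldots,A_{m-1}$ by $A$ thus changes $W$ by at most $C\lambda L^C\sigma$ in $L_2$. It turns $I-\Pi$ into $T_{m-1}+B^{m-1}A_0$.

The operator $A_0$ needs separate treatment, because $u_0$ is not small. Put $H_k=1/(K_k*r)$. The argument for (3.2), applied to $e^{-\psi}$, gives $\|\Delta H_i\|_\infty\le C4^{-|i|}$ and $\sum_i\Delta H_i=1/r$. By (3.1),

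$$A_0\mu=\sum_i\Delta H_i\cdot\{A^{(i)}*(r\mu)\}.$$

The kernel of $B^{m-1}A_0$ at zero is therefore

$$r\sum_i\big\{\Delta H_i(0)A^{(i)}-(T_{m-1}\Delta H_i)*A^{(i)}\big\}. \tag{3.7}$$

By Step 1, the $i$th bracket has $L_2$ norm at most $C4^{-|i|}\sigma$. This proves $\|W\|_2\le C\sigma$.

For fixed $i$, Step 1 also shows that the bracket is within $o(\sigma)$ of

$$\Delta H_i(0)(A-T_{m-1}*A)=\Delta H_i(0)(T_m-T_{m-1}).$$

By dominated convergence, (3.7) is within $o(\sigma)$ of $\{r/r(0)\}(T_m-T_{m-1})$, and hence of $T_m-T_{m-1}$. Thus $\|W-T_m\|_2=o(\sigma)$.

*Step 3: the constant.* By Plancherel's theorem, it suffices to prove for $2\le q\le2m$ that

$$h\ell^{1-d}\int_{(0,\infty)^d}\Big(\sum_kc_k\phi_k\Big)^q\longrightarrow\frac1{(d-1)!}\int_\Omega\Lambda^q. \tag{3.8}$$

Expand the power as a sum over $k^1,\ldots,k^q$, and let $a_p$ be the range of $k^1_p,\ldots,k^q_p$. Since $\phi$ is integrable and $|\phi|\le1$,

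$$\int|\phi_{k^1}\cdots\phi_{k^q}|\le C\prod_p2^{\min(k_p^1,\ldots,k_p^q)}\le Ch^{-1}2^{-\sum_pa_p/q}.$$

After multiplication by $h$, this is summable over $k^2,\ldots,k^q$, uniformly in $k^1$. Adding a common vector $i$ to all the indices multiplies the integral by $2^{|i|}$.

For each $v\in\{0,\ldots,d-1\}$, there are asymptotically $\ell^{d-1}/(d-1)!$ choices of $k^1$ with $|k^1|=\ell-v$. Only a vanishing proportion of them have a coordinate below any fixed bound. Shift each $k^1$ to $(-v,0,\ldots,0)$. The left side of (3.8) then converges to $1/(d-1)!$ times the sum of the integrals over these $d$ values of $k^1$ and all $k^2,\ldots,k^q\in\mathbb Z^d$, with the coefficients that appear in $\Lambda$.

The maps $t\mapsto(2^{i_p}t_p)_p$, with $i\in\mathbb Z^d$ and $|i|=0$, preserve volume, and their images of $\Omega$ tile $(0,\infty)^d$. The sum just obtained is therefore $\int_\Omega\Lambda^q$, with absolute convergence. This proves (3.8) and $V<\infty$.

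Finally, telescoping as in (3.1) gives

$$\Lambda(t)=\sum_{k\in\mathbb Z^d,\,|k|\le0}\ \prod_p\{\phi(2^{-k_p}t_p)-\phi(2^{1-k_p}t_p)\}.$$

This tends to one as $t_1\to0$ in $\Omega$, so $V>0$. ∎

### 3.4. Proof of Theorem 1

We have $\operatorname{var}S=n^{-1}(\int W^2/f-1)\le C\sigma^2/n$. By Lemma 2,

$$(ER^2)^{1/2}\le C(nh)^{-1/2}(L^Ch^{1/2}+n^{-1/11}).$$

This is at most $C\sigma n^{-1/2}$, and is $o(\sigma n^{-1/2})$ if $h\to0$. Together with (3.3), it proves (a).

In (b), Lemma 2 gives $|ER|\le C(\log n)^Cn^{-1/2}=o(h^{2m})$, so the bias follows from (3.4). Lemma 3 and the continuity of $f$ give $\int W^2/f\sim V\sigma^2/f(0)$, which yields the variance. ∎

### 3.5. Proof of Theorem 2

From here on, constants do not depend on $d$. All factors $n^{o(1)}$ are uniform over $\mathcal F$ and over the steps. They absorb $C^d$, $e^{CM}$, $J$ and $\sup_Qf_0^{\pm1}$.

*The kernel.* For every fixed $\theta\in(0,1)$,

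$$\#\{k:|k|\le\ell\}\le h^{-\theta}(1-2^{-\theta})^{-d},\qquad\sum_{|k|>\ell}4^{-|k|}\le h^{2-2\theta}(1-4^{-\theta})^{-d}.$$

Since $d=o(\log n)$ and $\theta$ is arbitrary, these quantities are at most $n^{o(1)}$ and $n^{o(1)}h^2$ respectively. As $|c_k|\le2^d$, we get

$$\|T\|_1\le n^{o(1)},\qquad\|T\|_\infty+\|T\|_2^2\le n^{o(1)}h^{-1}.$$

For the normal kernel, the functions $\Delta\phi_k$ are nonnegative and sum to one. The Fourier transforms of $A$ and $T$ therefore lie in $[0,1]$, and $T$ is a contraction on $L_2$.

Taylor's formula, applied one coordinate at a time, gives $[\Delta K_k*w]_{\tau-2}\le C^d4^{-|k|}[w]_\tau$, with suprema now over $\mathbb R^d$. By Leibniz's rule, $[\zeta u]_s+[\zeta^2u]_s\le C^dM$. Since $B=\sum_{|k|>\ell}\Delta K_k$, it follows that

$$\|w-T*w\|_\infty=\|B^mw\|_\infty\le n^{o(1)}h^s\qquad\text{for }w=\zeta u\text{ and }w=\zeta^2u. \tag{3.9}$$

*The damped steps.* Put $\delta_j=u-v_j$, so that $|\delta_j|\le2M$ and $f/g_j=e^{\delta_j}$. Then

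$$U_j(w,\eta)=T*(wu)-T*\big[w\{\delta_{j-1}-\eta(e^{\delta_{j-1}}-1)\}\big]+N_j. \tag{3.10}$$

Given the earlier blocks, $N_j$ is an average of $n'$ independent centred random elements of $L_2$. Their norms are at most $b=2\|T\|_2\sup(1/g_{j-1})\le n^{o(1)}h^{-1/2}$. Expanding the fourth power gives $E\|N_j\|_2^4\le3b^4/n'^2$. Since $(nh)^{-1/2}\asymp h^s$,

$$(E\|N_j\|_2^4)^{1/4}\le n^{o(1)}h^s.$$

For $\eta=e^{-2M}$, the function $\delta\mapsto\delta-\eta(e^\delta-1)$ vanishes at zero and has derivative in $[0,1-e^{-4M}]$ on $[-2M,2M]$. Truncation can only move a value closer to $u$, so $|\zeta\delta_j|\le|U_j(\zeta,\eta)-\zeta u|$ on $Q$.

Put $a_j=(E\|\zeta\delta_j\|_2^4)^{1/4}$. By (3.9), (3.10) and the contraction property of $T$,

$$a_j\le(1-e^{-4M})a_{j-1}+n^{o(1)}h^s.$$

Since $a_0\le n^{o(1)}$ and $(1-e^{-4M})^J\le n^{-1}$, we obtain $a_J\le n^{o(1)}h^s$.

*The final step.* Use (3.10) with $w=\zeta^2$ and $\eta=1$. As $|e^\delta-1-\delta|\le e^{2M}\delta^2$,

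$$|U_{J+1}(\zeta^2,1)(0)-u(0)|\le n^{o(1)}h^s+e^{2M}\|T\|_\infty\|\zeta\delta_J\|_2^2+|N_{J+1}(0)|.$$

The second term has root mean square at most $n^{o(1)}h^{2s-1}\le n^{o(1)}h^s$. The third has mean square at most

$$\|T\|_2^2\sup(f/g_J^2)/n'\le n^{o(1)}h^{2s}.$$

Truncating and exponentiating multiply the error by at most $e^{2M}$. Hence $\mathcal R(\hat f_D)\le n^{o(1)}h^{2s}$, as required. ∎

### 3.6. Proof of Theorem 3

Write $\kappa=\mathcal R(\tilde f)^{1/2}$, which we may assume finite.

*(a)* We use the standard two-point method. Fix a smooth $\omega$ supported in $[-1,1]$, with $0\le\omega\le1$ and $\omega(0)=1$. Put

$$b^{2s+1}=\min\{1,(n\rho^{d-1})^{-1}\},\qquad a=c_0b^s,\qquad w(y)=a\,\omega(y_1/b)\prod_{p\ge2}\cos y_p.$$

Let $f_1=f_0e^w/Z$, where $Z$ normalises. For small $c_0=c_0(m,M)\le1/10$, we have $f_1\in\mathcal F$.

The set $|y_1|\le1$ has $f_0$-probability below $0.7$. Hence $\log Z\le0.8a$ and $f_1(0)/f_0(0)-1\ge a/5$. Since $\rho$ is the mean of $\cos^2$ under the standard normal law,

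$$\chi^2:=\int f_1^2/f_0-1\le C\int w^2f_0\le Ca^2b\rho^{d-1}\le C/n.$$

Compare the mean of $\tilde f(0)/f_0(0)$ under $f_1$ with $f_1(0)/f_0(0)$ and with $1$. The Cauchy–Schwarz inequality gives

$$a/5\le e^M\kappa+(1+\chi^2)^{n/2}\kappa\le C\kappa.$$

This proves the bound. If $d/\log n$ stays away from zero along a subsequence, the bound exceeds $n^{-2s/(2s+1)}$ by a positive power of $n$ along it. If $d=o(\log n)$, Theorem 2 applies and matches the bound.

*(b)* We exploit the familiar fact that a linear estimator must also cope with linear combinations of members of the class (see Donoho and Johnstone, 1998). Write $\tilde f(0)/f_0(0)=n^{-1}\sum_iW(X_i)$. Finiteness of $\kappa$ implies $\int W^2f_0<\infty$.

For $t\in[-1,1]^d$ and real $\theta$, the density proportional to $f_0(y)\exp\{\frac M2\cos(t\cdot y+\theta)\}$ belongs to $\mathcal F$. Bounding the bias at this density, and multiplying by its normalising constant, gives

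$$\Big|\int W(y)f_0(y)e^{\frac M2\cos(t\cdot y+\theta)}dy-e^{\frac M2\cos\theta}\Big|\le e^{2M}\kappa. \tag{3.11}$$

Let $q=\lceil2(20n)^{1/d}\rceil$, and let $I_q$ be the $q$th Fourier coefficient of $e^{\frac M2\cos\theta}$. The exponential series shows that

$$e^{M/2}\ge I_q\ge(M/4)^q/q!\ge\{M/(4q)\}^q.$$

Taking the $q$th Fourier coefficient in $\theta$ in (3.11), we find that

$$I_q\Big|\int W(y)f_0(y)e^{\mathrm iq\,t\cdot y}dy-1\Big|\le e^{2M}\kappa\qquad\text{for all }t\in[-1,1]^d.$$

Suppose that $\kappa\le e^{-2M}I_q/2$, so that in particular $\kappa<1$. The Fourier transform of $Wf_0$ then has modulus at least $1/2$ throughout $[-q,q]^d$. By Plancherel's theorem and $f_0\le(2\pi)^{-d/2}$,

$$\int W^2f_0\ge\tfrac14(2\pi)^{d/2}(q/\pi)^d\ge\tfrac14(q/2)^d\ge5n.$$

Also $|\int Wf_0|\le1+\kappa\le2$. The variance at $f_0$ now gives $\kappa^2\ge(5n-4)/n\ge1$, a contradiction. Therefore

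$$\kappa\ge\tfrac12e^{-2M}\{M/(4q)\}^q.$$

Under the hypothesis on $d$, we have $q=O\{(\log n)^{1/(1+c)}\}$. Thus $q\log q=o(\log n)$, and $\kappa\ge n^{-o(1)}$. ∎

## 4. Conclusions

Under mixed smoothness, the bias and variance properties found by JSH carry over to every fixed dimension at a logarithmic cost. When the dimension grows, repeated correction has a further advantage. Exponentiating a smooth function creates high harmonics, and these defeat every linear estimator in Theorem 3(b). Correction on the logarithmic scale does not have to resolve them.

The results have several limits. They concern pointwise risk and estimators that have not been renormalised, and the power of the logarithm in Theorem 1 is not claimed to be optimal. Theorem 2 is proved for the damped estimator (2.3), which uses a signed kernel, sample splitting and a known $M$; we do not assert it for (2.1). The factors hidden in $n^{o(1)}$ may be large, and we have made no numerical study. Bandwidth selection and performance at moderate sample sizes remain to be examined.
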